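# The limits of noise design for diffusion-based sampling of spherical spin glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers for spherical spin glasses meet a first-order phase transition at temperatures where Langevin dynamics is still predicted to be efficient. We determine whether a different noising process can avoid it. If the process does not depend on the Hamiltonian, it cannot: for every such process, whether anisotropic, masked, autoregressive or nonlinear, the posterior overlap skips the same interval. We also compute the smallest training loss attainable over all such processes when the sampler makes a bounded number of gradient queries. This loss is an explicit constant per coordinate, and isotropic Gaussian noise attains it. In contrast, we construct a linear Gaussian noising process, guided by the Hessian of the Hamiltonian, whose loss per coordinate is arbitrarily small at temperatures where that constant is positive.

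**Keywords:** diffusion models; stochastic localization; spin glasses; phase transitions

## 1 Introduction

A diffusion model consists of a process that destroys a sample and a learned procedure that rebuilds it. There are many choices for the first component: isotropic noise, different noise levels in different directions, masking, or erasing coordinates one at a time. All of them can be described as processes that gradually reveal a sample (Eldan, 2013; Montanari, 2023). This paper asks whether the choice can remove a computational obstacle.

### 1.1 Motivation: phase transitions along the noising path

Spherical spin glasses are a standard test case for this question. Using methods of statistical physics, Ghio et al. (2024) found that both isotropic diffusion and autoregressive sampling meet a first-order transition. The optimal denoiser jumps, and approximate message passing (AMP) cannot follow it.

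For a spin glass with covariance function $\xi$, Huang, Montanari and Pham (2024) proved that isotropic diffusion samples efficiently when $\xi''(q)(1-q)^2<1$ on $[0,1)$. They also showed that AMP denoising fails when the set
$$\mathcal U:=\{q\in(0,1):\xi''(q)(1-q)^2>1\}$$
is nonempty. For the pure model $\xi(q)=\beta^2q^p$ with $p\ge3$, this happens when $\beta>\beta_{\rm SL}$. Langevin dynamics is predicted to work up to a larger value $\beta_{\rm sh}$ (Crisanti et al., 1993). The two thresholds are
$$\beta_{\rm SL}^2=\frac{p^{p-1}}{4(p-1)(p-2)^{p-2}},\qquad \beta_{\rm sh}^2=\frac{(p-1)^{p-1}}{p(p-2)^{p-2}}.$$
These works leave open whether the barrier at $\beta_{\rm SL}$ belongs to the processes they study or to all noising processes.

### 1.2 An overview of our contributions

Call a noising process *fixed* if it does not depend on the realization of the Hamiltonian.

- **Every fixed process has the transition.** Whatever has been revealed, the overlap of two posterior samples avoids each compact subinterval of $\mathcal U$, except with exponentially small probability (Theorem 1).
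- **Isotropic noise is optimal among fixed processes.** For samplers that make boundedly many gradient queries, the optimal loss per coordinate is an explicit number $\Delta(\xi)$. It is positive exactly when $\mathcal U\neq\emptyset$ (Theorem 2).
- **Dependence on the Hamiltonian helps.** For every $p\ge3$ and an interval of $\beta>\beta_{\rm SL}$, a Hessian-guided process makes the loss per coordinate arbitrarily small, with the same class of samplers (Theorem 3).

### 1.3 Related work

Diffusion-based sampling of spin glasses was introduced by El Alaoui et al. (2022). Huang et al. (2025) analyze simulated annealing up to $\beta_{\rm SL}$. The closest negative result is that of Huang, Montanari and Pham (2024), which covers AMP under isotropic Gaussian observations of tensor powers of the sample. Our results allow arbitrary channels and identify the optimal loss.

Several ingredients of the proofs are known.

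- The interpolation bounds behind Theorem 1 follow Guerra (2003), Korada and Macris (2009), and El Alaoui and Krzakala (2018). Chen et al. (2022) treat non-product priors under convergence and concentration assumptions. We need bounds that hold for every prior, with exponential probability.
- Reducing gradient queries to Gaussian observations follows Bolthausen (2014), Celentano et al. (2020), and Montanari and Wu (2024).
- Steering localization by the current covariance goes back to Eldan (2013). Hessian-driven algorithms for spin glasses appear in Subag (2021) and, for sampling, in Davies et al. (2026).

## 2 Preliminaries

**The target.** Let $\sigma$ be the uniform measure on the sphere $\mathbb S\subset\mathbb R^N$ of radius $\sqrt N$, and write $R(x,x')=\langle x,x'\rangle/N$. Fix a nonzero polynomial $\xi(q)=\sum_{p\ge2}\gamma_p^2q^p$. Set $\phi(x)=(\gamma_pN^{-(p-1)/2}x^{\otimes p})_p$, so that $\langle\phi(x),\phi(x')\rangle=N\xi(R(x,x'))$. For a standard Gaussian vector $G$, define
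$$H(x)=\langle G,\phi(x)\rangle,\qquad \mu_G(dx)=Z^{-1}e^{H(x)-N\xi(1)/2}\sigma(dx).$$
We assume *replica symmetry* throughout: $N^{-1}\log Z\to0$ in probability. This holds when $\xi(q)+q+\log(1-q)\le0$ on $[0,1)$ (Talagrand, 2006; Chen, 2013).

**Noising processes.** A noising process is a Markov kernel from $X\in\mathbb S$ to a trajectory $(Y_1,\dots,Y_K)$ with $Y_K=X$. The stages take values in standard Borel spaces and are listed in the order in which a sampler generates them. The process is *fixed* if the kernel does not depend on $G$. It is *isotropic* if $Y_1,\dots,Y_{K-1}$ are successive increments of
$$y_r=rX+\mathsf B_r,$$
where $\mathsf B$ is a standard Brownian motion in $\mathbb R^N$. Let $P_G$ be the law of the trajectory when $X\sim\mu_G$.

**First-order samplers.** Given $Y_{<k}$, a first-order sampler evaluates $\nabla H$ at $T$ points. Each point is a function of $Y_{<k}$ and the earlier answers. The sampler then draws $Y_k$ from an arbitrary law determined by $Y_{<k}$ and the answers. Computation is unrestricted, but any randomness that influences a query must be part of the trajectory. This class contains diffusion samplers with AMP denoisers.

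Let $Q_G$ be the law of the generated trajectory. The *loss* is $\mathsf{KL}(P_G\|Q_G)$. It equals the usual training objective, the negative evidence lower bound, minus the entropy of $\mu_G$.

**The planted law.** Under the planted law $\mathbb P$, we take $X\sim\sigma$ and $G=\phi(X)+W$, with $W$ standard Gaussian. Then $G$ has density $Z$ with respect to its original law, and $X\mid G\sim\mu_G$.

An event is *overwhelmingly likely* if it fails with probability at most $e^{-cN}$, for some $c>0$ and all large $N$. A random quantity is $o(a_N)$ if, for every $\eta>0$, it is overwhelmingly likely to be at most $\eta a_N$ in size. For example, $H(X)=N\xi(1)+o(N)$ under $\mathbb P$.

We use two elementary facts.

- **(F1)** If $\mathbb P(E)$ is exponentially small, then so is $P_G(E)$, with probability $1-o(1)$ under the original law of $G$. This follows from $\mathbb P(E)=\mathbb E[Z\,P_G(E)]$, Markov's inequality and replica symmetry.
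- **(F2)** If $V$ has conditional density $f$, and $\tilde f$ is any other conditional subprobability density, then $\log(\tilde f/f)(V)\le\eta N$ except with probability $e^{-\eta N}$. This is Markov's inequality.

We also use a standard bound on Gaussian tensors. For each fixed $j$, it is overwhelmingly likely under either law that
$$\sup_{\|x\|\le2\sqrt N}\|\nabla^jH(x)\|_{\rm op}\le C_jN^{1-j/2}.\tag{1}$$

## 3 Main results

### 3.1 Motivation: a curvature bound shared by all priors

Under $\mathbb P$, conditioning on stages of a fixed process only changes the prior of $X$. It therefore suffices to understand an arbitrary prior $\nu$ on $\mathbb S$. For $X\sim\nu$, define
$$L^\nu(r)=\frac1N\log\int e^{\langle y_r,x'\rangle-rN/2}\nu(dx'),\qquad \psi^\nu(r)=\mathbb EL^\nu(r).$$
Let $\Gamma_r=\mathrm{Cov}(X\mid y_r)$ and $\rho(r)=1-\mathbb E\operatorname{tr}\Gamma_r/N\in[0,1]$. The standard Gaussian channel identities are $(\psi^\nu)'=\rho/2$ (Guo et al., 2005) and $\rho'=\mathbb E\operatorname{tr}\Gamma_r^2/N$. By Cauchy–Schwarz,
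$$\rho'(r)\ge(1-\rho(r))^2.\tag{2}$$

Set $\theta(q)=q\xi'(q)-\xi(q)$ and
$$\Phi^\nu(q)=\psi^\nu(\xi'(q))-\tfrac12\theta(q),\qquad (\Phi^\nu)'(q)=\tfrac12\xi''(q)\big[\rho(\xi'(q))-q\big].\tag{3}$$
Heuristically, the posterior overlap maximizes $\Phi^\nu$. By (2), every critical point in $\mathcal U$ is a local minimum, whatever the prior. Isotropic observations make (2) asymptotically an equality, which suggests that they are the best choice.

### 3.2 Theoretical guarantees: fixed noising processes

**Theorem 1.** *Let $[a,b]\subset\mathcal U$. There are $c,N_0>0$, depending only on $(\xi,a,b)$, such that the following holds for $N\ge N_0$ and every prior $\nu$ on $\mathbb S$. If $X\sim\nu$, $G=\phi(X)+W$, and $X'$ is drawn from the posterior given $G$, then*
$$\Pr\big(R(X,X')\in[a,b]\big)\le e^{-cN}.$$
*Consequently, take any fixed noising process with $K=e^{o(N)}$ stages, and let $X'_k$ be a posterior draw given $(G,Y_{\le k})$. With probability $1-o(1)$ over $G$, it is exponentially unlikely under $P_G$ that $R(X,X_k')\in[a,b]$ for some $k$.*

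Thus an overlap that starts near $0$ and ends at $1$ must jump, however finely the noise is scheduled. The proof is in Appendix A.

To quantify the cost of the jump, define
$$s(q)=\frac q{1-q}-\xi'(q),\qquad \bar s(q)=\max_{0\le u\le q}s(u),\qquad \bar D(q)=1-q-\frac1{1+\bar s(q)+\xi'(q)},$$
$$\Delta(\xi)=\frac12\int_0^1\xi''(q)\bar D(q)\,dq.$$
We have $\bar D\ge0$, with equality exactly where $s=\bar s$. Since $\mathcal U=\{s'<0\}$, it follows that $\Delta>0$ if and only if $\mathcal U\ne\emptyset$.

**Theorem 2.** *Let $\varepsilon>0$. Each bound below holds with probability tending to one over $G$.*

*(a) For any constants $K$ and $T$, every sequence of fixed noising processes and first-order samplers satisfies $\mathsf{KL}(P_G\|Q_G)\ge(\Delta-\varepsilon)N$.*

*(b) For suitable constants $K$ and $T$, an isotropic process and a first-order sampler satisfy $\mathsf{KL}(P_G\|Q_G)\le(\Delta+\varepsilon)N$.*

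The constant $\Delta$ does not depend on $K$ or $T$, so more stages or more AMP iterations do not remove the loss. The proof is in Appendix B.

### 3.3 Algorithm: Hessian-guided noising

We now let the process depend on $H$. Near the current estimate $m$, the posterior is widest along the top eigendirections of $\nabla^2H(m)$. Observing those directions more precisely cancels part of the Hessian. The Hessian has variance $\xi''(q)$, and we write $\omega(q)$ for the amount cancelled.

Assume that $\xi''(0)=0$. Let $\omega\in C^1[0,1]$ be nondecreasing, with $\omega(0)=0$ and $\omega'$ compactly supported in $(0,1)$. Suppose that $v:=\xi''-\omega$ satisfies
$$v>0,\qquad (1-q)^2\omega'<\sqrt v\,\big(1-(1-q)\sqrt v\big)\qquad\text{on }(0,1).\tag{4}$$

For a large integer $n$, put
$$h=\tfrac1{n+1},\quad q_k=kh,\quad g_k=1-q_k,\quad v_k=v(q_k),$$
$$\delta_k=\xi''(q_k)-\xi''(q_{k-1}),\quad u_k=v_{k+1}-\delta_{k+1}\in[0,v_k],\quad \zeta(v,g)=1/g+vg.$$
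A GOE matrix means a symmetric matrix with density proportional to $e^{-N\operatorname{tr}B^2/4}$.

**Algorithm 1** (noising process for a sample $X$). Draw independent GOE matrices $S_1,\dots,S_n$ and record them as an initial stage $Y_0$. Set $m_0=0$, $M_0=M_0'=0$ and $A_0=I$. For $k=1,\dots,n$:

1. Set $A'_{k-1}=\zeta(u_{k-1},g_k)I-M'_{k-1}$ and $C_{k-1}=A'_{k-1}-A_{k-1}$.
2. Reveal $Y_k=C_{k-1}^{1/2}X+z_k$, where $z_k\sim\mathcal N(0,I)$.
3. Update $m_k=m_{k-1}+(A'_{k-1})^{-1}C_{k-1}^{1/2}\big(Y_k-C_{k-1}^{1/2}m_{k-1}\big)$.
4. Let $\Pi$ project onto $\{m_1,\dots,m_k\}^\perp$, and let $\Xi=\big(\xi''(R(m_i,m_j))\big)_{1\le i,j\le k}$. Choose $w$ with $(\Xi w)_j=0$ for $j<k$, $w^\top\Xi w=1$ and $w_k>0$. The new part of the Hessian is
$$B_k=\Pi\Big(\sum_jw_j\nabla^2H(m_j)\Big)\Pi+S_k-\Pi S_k\Pi.$$
5. Set $M_k=M'_{k-1}+\sqrt{\delta_k}B_k$, $A_k=\zeta(v_k,g_k)I-M_k$ and $M_k'=\sqrt{u_k/v_k}\,M_k$.

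Finally, reveal $Y_{n+1}=X$.

Two safeguards make this well defined. If $\Xi$ is singular, take $B_k=S_k$. If $A_k$ or $C_k$ has an eigenvalue outside $[1/\Lambda,\Lambda]$, replace that matrix by $I$ and use $A_k'=A_k+C_k$. Here $\Lambda$ is a large constant depending on $n$.

### 3.4 Theoretical guarantees: crossing the barrier

**Theorem 3.** *Suppose that $\xi''(0)=0$ and that (4) holds. For every $\varepsilon>0$, there are constants $n,T$ and a first-order sampler for Algorithm 1 such that $\mathsf{KL}(P_G\|Q_G)\le\varepsilon N$ with probability tending to one.*

*For each $p\ge3$, there is $\beta_+>\beta_{\rm SL}$ such that these hypotheses, and replica symmetry, hold for $\xi=\beta^2q^p$ whenever $\beta_{\rm SL}<\beta<\beta_+$.*

In this range $\Delta>0$. Theorems 2 and 3 therefore separate fixed from Hamiltonian-dependent noising, under the same loss and the same class of samplers. The proof is in Appendix C.

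## 4 Discussion

The barrier at $\beta_{\rm SL}$ is shared by all noising processes that ignore the Hamiltonian, and a linear Gaussian process that uses the Hamiltonian can cross it.

Theorems 2 and 3 concern the training loss at scale $N$, with $K$ and $T$ fixed as $N\to\infty$. In particular, Theorem 2 does not bound the error of the final sample alone, and Theorem 3 is not a total variation guarantee. We do not know whether some Hamiltonian-dependent linear process reaches $\beta_{\rm sh}$.

## Appendix A. Proof of Theorem 1

For a prior $\nu$, $X\sim\nu$ and $G=\phi(X)+W$, define
$$F^\nu=\frac1N\log\int e^{H(x')-N\xi(1)/2}\nu(dx').$$
Define $V^\nu$ in the same way, with the integral restricted to $R(X,x')\in[a,b]$. Let $f_x^\nu$, $v_x^\nu$ and $\psi_x^\nu(r)$ be the expectations of $F^\nu$, $V^\nu$ and $L^\nu(r)$ given $X=x$. Let $f^\nu=\mathbb EF^\nu$. Lemmas 1 and 2 below are proved in Appendix D.

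**Step 1. Pass from individual points to averages.** An arbitrary prior may mix very different components. The first lemma separates them.

**Lemma 1.** *Let $\eta>0$ and $N\ge N_0(\xi,\eta)$. For every $\nu$, and all $x$ outside a set of $\nu$-measure $e^{-\eta N}$, there is a prior $\nu_x$ with*
$$|f_x^\nu-f^{\nu_x}|\le3\eta,\qquad \sup_{r\le\xi'(1)+1}|\psi_x^\nu(r)-\psi^{\nu_x}(r)|\le3\eta.$$

**Step 2. Bound the free energies.**

**Lemma 2.** *Uniformly over $\nu$ and $x$,*
$$f^\nu\ge\max_{[0,1]}\Phi^\nu-o(1),\qquad v_x^\nu\le\max_{q\in[a,b]}\big\{\psi_x^\nu(\xi'(q))-\tfrac12\theta(q)\big\}+o(1).$$

**Step 3. Use the curvature bound.** Choose $\kappa\in(0,1)$ such that $[a-\kappa,b+\kappa]\subset(0,1-\kappa)$ and $\xi''(q)(1-q-\kappa)^2\ge1+\kappa$ on this interval. For any prior, let $D(q)=\rho(\xi'(q))-q$. By (2), at points of this interval where $D\le\kappa$,
$$D'\ge\xi''(q)(1-q-D)^2-1\ge\kappa.$$

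Take $q\in[a,b]$. If $D(q)\ge0$, then $D(q+t)\ge\kappa t$ for $0\le t\le\kappa$. If $D(q)\le0$, then $D(q-t)\le-\kappa t$ for the same $t$. Integrating (3) and using $\xi''\ge1$ gives, for every prior,
$$\max_{[a,b]}\Phi\le\max_{[0,1]}\Phi-\kappa^3/4.\tag{5}$$

**Step 4. Combine the bounds.** Apply Lemma 1 with $\eta=\kappa^3/100$. Then apply (5) and the first bound of Lemma 2 to $\nu_x$, and the second bound to $\nu$. For large $N$ this gives $f_x^\nu-v_x^\nu\ge\kappa^3/8$, outside a set of measure $e^{-\eta N}$.

If the restricted region has $\nu$-measure zero, there is nothing to prove. Otherwise, given $X=x$, both $F^\nu$ and $V^\nu$ are $\sqrt{\xi(1)/N}$-Lipschitz in $W$. By Gaussian concentration, the posterior mass $e^{N(V^\nu-F^\nu)}$ is overwhelmingly likely to be at most $e^{-\kappa^3N/16}$, uniformly in $\nu$. This proves the first claim.

For the second claim, apply the first to the law of $X$ given $Y_{\le k}$ under $\mathbb P$. Then sum over $k$ and use (F1). ∎

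## Appendix B. Proof of Theorem 2

Let $P_\circ$ be the law of the trajectory when $X\sim\sigma$. Let $\lambda_k$ be the log-density of the sampler's $k$-th kernel with respect to that of $P_\circ$, ignoring any singular part. Since the noising is fixed, the loss is the $P_G$-expectation of
$$\ell=H(X)-N\xi(1)/2-\log Z-\sum_k\lambda_k.\tag{6}$$
We estimate $\sum_k\lambda_k$ under $\mathbb P$.

**Step 1. Describe what the queries reveal.** We replace queries by *rounds*. In round $i$, the sampler chooses a unit vector $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and learns $\nabla H$ on all of $E_i=\mathrm{span}(e_1,\dots,e_i)$. A round can answer any one query. Conversely, by polynomial interpolation, a round costs a number of queries independent of $N$. Write $\alpha_j=\langle e_j,X\rangle/\sqrt N$, and let $\Pi_i$ project onto $E_i^\perp$.

**Lemma 3.** *Given $X$, the trajectory and the earlier rounds, the new data in round $i$ consist of boundedly many vectors and scalars,*
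$$d_{il}=c_{il}(\alpha)\Pi_iX+z_{il},\qquad d'_{il}=\sqrt Nc'_{il}(\alpha)+z'_{il}.$$
*The noises are independent standard Gaussians on $E_i^\perp$ and $\mathbb R$, respectively. The coefficients are monomials in $\alpha_1,\dots,\alpha_i$ that do not depend on $N$, and*
$$\sum_lc_{il}(\alpha)^2=\xi'\Big(\sum_{j\le i}\alpha_j^2\Big)-\xi'\Big(\sum_{j<i}\alpha_j^2\Big).$$

The proof is in Appendix D.

**Step 2. Bound the gain at one stage.** Fix $\tau\in(0,1)$ and set $\eta=\tau^2/20$. Let $\nu_k$ be the law of $X$ given $Y_{\le k}$. Take $y_r=rX+\mathsf B_r$ with an independent Brownian motion, and write $L_k=L^{\nu_k}$.

Apply Lemma 1 to $\nu_k$ at the point $X$. Let $\psi_k,\rho_k,\Phi_k$ be the functions associated with the resulting prior. They are random, but they satisfy (2). By Gaussian concentration, it is overwhelmingly likely that
$$|L_k(r)-\psi_k(r)|\le4\eta\tag{7}$$
at any polynomial number of prescribed values $r\le\xi'(1)+1$. Since $Y_K=X$, we have $\psi_K(r)=r/2$.

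Define $D_k(q)=\rho_k(\xi'(q)+\tau)-q$. Set $a_{-1}=0$. Let $a_k$ be the first point of $[a_{k-1},1]$ where $D_k\le-\tau$, or $1$ if there is none. In particular $a_K=1$. We claim that, with overwhelming probability,
$$\lambda_{k+1}/N\le\Phi_{k+1}(a_k)-\Phi_k(a_k)+10\eta\qquad(0\le k<K).\tag{8}$$

*Reduction to a simulation.* In the means in Lemma 3, round each $\alpha_j$ toward zero to a multiple $\hat\alpha_j$ of $1/N$. This moves the means by $O(N^{-1/2})$ in norm. The likelihood ratio of the original experiment to the rounded one therefore has second moment at most $2$. By Cauchy–Schwarz, it suffices to prove (8) in the rounded experiment.

There are at most $(2N+1)^T$ possible vectors $\hat\alpha$. Fix one as a guess, and put $\hat q_i=\sum_{j\le i}\hat\alpha_j^2\le1$. Simulate the rounds as follows. Obtain $d_{il}$ by rescaling and projecting the next increment of $y$ of duration $c_{il}(\hat\alpha)^2$. Generate the scalars, and any vectors with zero coefficient, from independent noise. Round $i$ then ends at time $\xi'(\hat q_i)$.

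The probability of an event in the rounded experiment is the sum, over guesses, of the probability that the event occurs in the simulation and the guess is correct. It thus suffices to treat one guess, with bounds that are uniform over guesses.

*The queries cannot pass $a_k$.* Let $r=\xi'(\hat q_{i-1})$. The vector $w=\sqrt N\sum_{j\le i}\hat\alpha_je_j$ is determined by $Y_{\le k}$, $y_{[0,r]}$ and the independent noise. Given these, the increment $y_{r+\tau}-y_r$ has log-density $N(L_k(r+\tau)-L_k(r))$ relative to $\mathcal N(0,\tau I)$. Comparing with $\mathcal N(\tau w,\tau I)$ through (F2) gives
$$\langle w,y_{r+\tau}-y_r\rangle-\tfrac\tau2\|w\|^2\le N\big(L_k(r+\tau)-L_k(r)+\eta\big).$$
When the guess is correct, the left side is at least $N(\tau\hat q_i/2-\eta)$, outside an exponentially unlikely event. By (7) and the monotonicity of $\rho_k$,
$$\hat q_i\le\rho_k\big(\xi'(\hat q_{i-1})+\tau\big)+\tau.$$
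Induction on $i$ and the definition of $a_k$ now give $\hat q_T\le a_k$.

*The gain.* Take $r\in N^{-1}\mathbb Z$ with $\xi'(\hat q_T)\le r\le\xi'(1)+1$. The simulated kernel is a function of $Y_{\le k}$, $y_{[0,r]}$ and the independent noise. By Bayes' rule, the true law of $Y_{k+1}$ given these has log-density $N(L_{k+1}(r)-L_k(r))$ relative to the kernel of $P_\circ$. Hence (F2) and (7) give
$$\lambda_{k+1}/N\le\psi_{k+1}(r)-\psi_k(r)+9\eta$$
for all such $r$ at once. Choosing $r$ just above $\xi'(a_k)$ proves (8).

**Step 3. Sum over the stages.** We have $\Phi_0(0)=0$ and $\Phi_K(1)=\xi(1)/2$. Summing (8) yields
$$\frac{\xi(1)}2-\frac1N\sum_k\lambda_k\ \ge\ \sum_{k=0}^K\big[\Phi_k(a_k)-\Phi_k(a_{k-1})\big]-10K\eta\ \ge\ \frac12\sum_{k=0}^K\int_{a_{k-1}}^{a_k}\xi''D_k\,dq-O(K\tau).\tag{9}$$
The last step uses (3) and the fact that $\psi_k$ is $\frac12$-Lipschitz.

We claim that $D_k\ge\bar D-\tau$ on $[a_{k-1},a_k)$. Where $\bar D=0$, this follows from the definition of $a_k$. Otherwise, let $(a,b)$ be a maximal interval on which $\bar D>0$, so that $\bar s=s(a)$ there. Take $k$ with $a\in[a_{k-1},a_k)$.

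The function $\bar\rho(r)=1-(1+s(a)+r)^{-1}$ satisfies (2) with equality, and $\bar\rho(\xi'(a))=a$. By (2), the positive part of $\bar\rho(r)-\rho_k(r+\tau)$ is nonincreasing. It is less than $\tau$ at $r=\xi'(a)$, because $D_k(a)>-\tau$. Therefore $D_k>\bar D-\tau\ge-\tau$ on $[a,b)$. This also forces $a_k\ge b$, and the claim follows.

The right side of (9) is thus at least $\Delta-O(K\tau)$. Choose $\tau$ small. By (6), (F1) and replica symmetry, for all but a vanishing fraction of $G$ we have $\ell\ge(\Delta-\varepsilon/2)N$ with $P_G$-probability $1-o(1)$. The negative part of a log-likelihood ratio has expectation at most $1$, so (a) follows.

**Step 4. Attain the bound with isotropic noise.** We first construct an AMP denoiser from $y^0=y_t$, for $t>0$. Define
$$\bar q_0=0,\qquad r_i=\xi'(\bar q_i),\qquad \bar q_{i+1}=\frac{t+r_i}{1+t+r_i}.$$
This sequence increases strictly to $q_{\rm A}(t)$, the smallest solution of $s(q)=t$.

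Suppose that $y^0,\dots,y^{i-1}$ are within $o(\sqrt N)$ of a Brownian observation of $X$ at the times $t+r_0,\dots,t+r_{i-1}$. Obtain $e_1,\dots,e_i$ from them by Gram–Schmidt. Their normalized Gram matrix with $X$ converges, so $\alpha_j=\bar\alpha_j+o(1)$ for constants satisfying $\sum_{j\le i}\bar\alpha_j^2=\bar q_i$. Set
$$y^i=y^{i-1}+\sum_lc_{il}(\bar\alpha)d_{il}+(r_i-r_{i-1})\sqrt N\sum_{j\le i}\bar\alpha_je_j.$$
By Lemma 3, the increment is $(r_i-r_{i-1})X$ plus fresh Gaussian noise of variance $r_i-r_{i-1}$, up to $o(\sqrt N)$. This continues the induction.

Let $m_t$ be $y^i/(1+t+r_i)$, projected onto the ball of radius $\sqrt N$, and let $m_0=0$. Both $\langle m_t,X\rangle/N$ and $\|m_t\|^2/N$ equal $\bar q_{i+1}+o(1)$.

Use time steps of length $h$ up to a time $t_*$, with kernels $\mathcal N(hm_t,hI)$. At the last stage, use the kernel of $P_\circ$. Laplace's method on the sphere gives $L^\sigma(t)=\psi_*(t)+o(1)$, where $\psi_*(t)=\frac12(t-\log(1+t))$. Taking $h$ small and then $i$ large, we can therefore make $N^{-1}\sum_k\lambda_k$ arbitrarily close to
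$$\frac12\int_0^{t_*}q_{\rm A}(t)\,dt-\psi_*(t_*),\tag{10}$$
with overwhelming probability.

To evaluate (10), let $J(q)=\psi_*(\bar s(q)+\xi'(q))-\theta(q)/2$. Since $\bar D=0$ wherever $\bar s$ increases,
$$dJ=\tfrac12q\,d\bar s+\tfrac12\xi''\bar D\,dq.$$
For $q$ near $1$ and $t_*=s(q)$, this shows that (10) equals $J(q)-\psi_*(t_*)-\Delta$. As $q\to1$, that quantity tends to $\xi(1)/2-\Delta$.

Finally, $|\sum_k\lambda_k|\le C(N+\sqrt N\sum_k\|Y_k\|)$. By (1), $\ell$ has second moment $O(N^2)$ under $P_G$ for typical $G$, so exponentially unlikely events contribute negligibly to its mean. Now (6) and (F1) prove (b). ∎

## Appendix C. Proof of Theorem 3

Constants in $O(h)$ depend only on $(\xi,\omega)$. We fix a small $h$ and then let $N\to\infty$. Multiply $X$ by an independent radial factor to obtain $\tilde X\sim\mathcal N(0,I)$ under $\mathbb P$. Then $\tilde X=X+o(\sqrt N)$. Write $\mathsf n(x;m,A)$ for the Gaussian density with mean $m$ and precision $A$.

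**Step 1. Construct reference laws.** Let $\mathcal D_k=(Y_j,B_j)_{1\le j\le k}$. Define a law $\mathbb Q_k$ of $(\tilde X,\mathcal D_k)$ as follows. The $B_j$ are independent GOE matrices, and
$$Y_{j+1}\mid\mathcal D_j\sim\mathcal N\big(C_j^{1/2}m_j,\ I+C_j^{1/2}A_j^{-1}C_j^{1/2}\big),\qquad \tilde X\mid\mathcal D_k\sim\mathcal N(m_k,A_k^{-1}).\tag{11}$$

We recall the standard GOE limits. If $vg^2<1$ and $A=\zeta(v,g)I-\sqrt vB$ with $B$ GOE, then the extreme eigenvalues of $A$ are $(1\pm g\sqrt v)^2/g+o(1)$, and
$$N^{-1}\operatorname{tr}A^{-1}=g+o(1),\qquad N^{-1}\log\det A=\tfrac12vg^2-\log g+o(1).\tag{12}$$
Under the reference laws, these apply to $A_j$ with parameters $(v_j,g_j)$, and to $A_j'$ with parameters $(u_j,g_{j+1})$. By (4), the smallest limiting eigenvalue of $A_j$ is at least some $c_0>0$ independent of $h$.

The smallest eigenvalue of $C_j$ tends to $e(u_j,g_{j+1})-e(v_j,g_j)$, where $e(v,g)=\zeta(v,g)+2\sqrt v$. If $\omega$ is constant on the step, this is positive, because $\partial_ge<0$ when $vg^2<1$. On the other steps it equals
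$$h\Big[\frac{1-v_jg_j^2}{g_j^2}-\omega'(q_j)\frac{1+g_j\sqrt{v_j}}{\sqrt{v_j}}\Big]+o(h)\qquad(h\to0),$$
uniformly in $j$, and this is positive by (4). It is therefore overwhelmingly likely under $\mathbb Q_k$ that the eigenvalue safeguard is not used.

Under $\mathbb Q_k$, the increment $m_{j+1}-m_j$ is conditionally a centered Gaussian with covariance $A_j^{-1}-(A_j')^{-1}$. This covariance has trace $Nh+o(N)$. Gaussian concentration gives, for $i,j\le k$,
$$R(m_i,m_j)=q_{\min(i,j)}+o(1),\qquad R(\tilde X,m_j)=q_j+o(1).\tag{13}$$

Let $\mathbb Q_k^-$ be the same law as $\mathbb Q_k$, except that $\tilde X$ has conditional precision $A'_{k-1}$. Then (13) holds under $\mathbb Q_k^-$ too. By Gaussian conjugacy, $\mathbb Q_k^-$ is obtained from $\mathbb Q_{k-1}$ by appending $Y_k=C_{k-1}^{1/2}\tilde X+z_k$ and an independent GOE matrix.

**Step 2. Compare with the planted law.** We prove by induction that, under $\mathbb P$,
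$$\log\frac{d\mathbb P}{d\mathbb Q_k}(\tilde X,\mathcal D_k)=o(N).\tag{14}$$
This implies that overwhelmingly likely events under $\mathbb Q_k$ remain so under $\mathbb P$. For $k=0$ the two laws agree.

Assume (14) for $k-1$. Replacing $\tilde X$ by $X$ changes the log-density of $Y_k$ by $o(N)$. Hence (13) transfers from $\mathbb Q_k^-$ to $\mathbb P$.

Next we find the conditional law of $B_k$. Let $H_W=\langle W,\phi\rangle$. Take deterministic points $m_1,\dots,m_k$, vectors $a,a'$ orthogonal to all of them, and arbitrary vectors $b,b'$. Differentiating the covariance gives
$$\mathbb E\big[\partial_a\partial_{a'}H_W(m_i)\,\partial_b\partial_{b'}H_W(m_j)\big]=\frac{\Xi_{ij}}N\big(\langle a,b\rangle\langle a',b'\rangle+\langle a,b'\rangle\langle a',b\rangle\big).$$
By the choice of $w$, the matrix $\Pi\sum_jw_j\nabla^2H_W(m_j)\Pi$ is a compressed GOE matrix independent of the earlier Hessians. The same holds conditionally for the points of Algorithm 1, since each is chosen from earlier linear observations of $W$ and independent randomness. Thus
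$$B_k=B_k^0+\kappa_k\frac{(\Pi X)(\Pi X)^\top}N,\qquad \kappa_k=\sum_jw_j\xi''(R(m_j,X)),\tag{15}$$
where $B_k^0$ is GOE and independent of $(\tilde X,\mathcal D_{k-1},Y_k)$.

Put $d=\tilde X-m_k$. By (13), $\Xi$ tends to the nonsingular matrix $(\xi''(q_{\min(i,j)}))$. It follows that
$$\kappa_k=\sqrt{\delta_k}+o(1),\qquad \Pi X=d+o(\sqrt N),\qquad \|d\|^2=Ng_k+o(N).$$
The log-density of (15) relative to the GOE law is therefore
$$\tfrac12\sqrt{\delta_k}\,d^\top B_kd-\tfrac14N\delta_kg_k^2+o(N).\tag{16}$$

If $B_k$ is replaced by $B_k^0$, the spectral estimates of Step 1 transfer from $\mathbb Q_k^-$. Restoring the rank-one term adds to $M_k$ a positive semidefinite matrix of norm $O(h)<c_0/2$. This keeps $A_k$ uniformly positive definite, can only increase $C_k$, and changes $\log\det A_k$ by $O(1)$. So no safeguard is used, with overwhelming probability.

Since $A_k-A'_{k-1}=\delta_kg_kI-\sqrt{\delta_k}B_k$, the limits (12) give
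$$\log\frac{d\mathbb Q_k}{d\mathbb Q_k^-}=\log\frac{\mathsf n(\tilde X;m_k,A_k)}{\mathsf n(\tilde X;m_k,A'_{k-1})}=\tfrac12\sqrt{\delta_k}\,d^\top B_kd-\tfrac14N\delta_kg_k^2+o(N).\tag{17}$$
This matches (16), which proves (14). By (15), the quantity in (17) equals $N\delta_kg_k^2/4+o(N)$ under $\mathbb P$.

**Step 3. Compute the loss of an ideal sampler.** Consider the sampler that draws $Y_0$ from its true law, computes the matrices as in Algorithm 1, and draws $Y_1,\dots,Y_n,\tilde X$ from the kernels (11). Its output is $\sqrt N\tilde X/\|\tilde X\|$. By data processing, it suffices to bound the loss with $\tilde X$ in place of $X$.

Let $\pi_k$ be the density in (11) for $Y_k$. Gaussian conjugacy gives
$$\mathsf n(x;m_{k-1},A_{k-1})\,\mathsf n(Y_k;C_{k-1}^{1/2}x,I)=\pi_k(Y_k)\,\mathsf n(x;m_k,A'_{k-1}).$$
Multiply these identities over $k$ at $x=\tilde X$. The log-likelihood ratio of the true trajectory to this sampler is then
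$$\begin{aligned}
\ell&=H(X)-\frac{N\xi(1)}2-\log Z-\sum_{k=1}^n\log\frac{\mathsf n(\tilde X;m_k,A_k)}{\mathsf n(\tilde X;m_k,A'_{k-1})}+o(N)\\
&=N\Big[\frac{\xi(1)}2-\frac14\sum_{k=1}^n\delta_kg_k^2\Big]-\log Z+o(N).
\end{aligned}$$
Integration by parts gives $\int_0^1(1-q)^2\xi'''(q)\,dq=2\xi(1)$, so the bracket is $O(h)$.

**Step 4. Make the sampler first-order.** We simplify the covariances and then the means.

*Covariances.* With overwhelming probability, each covariance in (11) is a deterministic scalar times $I+O(h)$, in operator norm. There are three cases.

- On steps that meet the support of $\omega'$, we have $\|C_j\|=O(h)$ and $\|A_j^{-1}\|=O(1)$.
- On the other steps, $C_j=c_jI$ with $0<c_j\le2h/g_j^2$, and $A_j^{-1}=g_jI+O(g_j^2)$.
- At the last stage, $A_n^{-1}=h(I+O(h))$.

Replace each covariance by the corresponding scalar matrix. Under $\mathbb Q_n$, each log-density changes by a Gaussian quadratic form that concentrates around a mean of size $O(h^2N)$. By (14), the same holds under $\mathbb P$. The total cost is $O(hN)$.

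*Means.* Since $\nabla H$ is a polynomial, a Hessian–vector product is a linear combination of boundedly many gradients along a line. Applying a polynomial in $M_j$ to a vector therefore costs boundedly many queries. Recompute $C_j^{1/2}m_j$ and $m_n$ from the trajectory, with inverses and square roots replaced by polynomials that approximate them uniformly on $[1/(2\Lambda),3\Lambda]$.

Measure vectors by $\|\cdot\|/\sqrt N$ and matrices by operator norm. By (1), (13) and the spectral bounds, it is overwhelmingly likely that each operation in Algorithm 1 is Lipschitz near its actual input, uniformly in $N$. There are boundedly many operations. Hence, for any $\eta>0$, polynomials of large constant degree reproduce all the means within $\eta\sqrt N$. For small enough $\eta$, this changes $\ell$ by at most $hN$. Finally, clip the means to a ball of radius $C\sqrt N$, with $C$ so large that clipping is exponentially unlikely.

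The resulting sampler is first-order, and $\ell+\log Z\le O(h)N$ with overwhelming probability. By clipping, the safeguards and (1), $\ell$ has second moment $O(N^2)$ given a typical $G$. Now (F1) and replica symmetry bound the loss by $O(h)N$. Taking $h$ small proves the first claim.

**Step 5. Verify the hypotheses for the pure model.** At $\beta=\beta_{\rm SL}$, we have $(1-q)^2\xi''(q)\le1$, with equality only at $q_*=(p-2)/p$. Let $\omega'$ be a nonzero, nonnegative continuous bump supported in $[q_*/3,q_*/2]$. If the bump is small enough, (4) holds on that interval by compactness.

Beyond that interval, $v$ is positive and equals $\xi''$ minus a positive constant. Hence $\max_{[0,1]}(1-q)^2v<1$. Thus (4) holds throughout $(0,1)$, and it continues to hold for slightly larger $\beta$ with the same $\omega$.

It remains to check replica symmetry. At $\beta_{\rm SL}$, integrating twice gives $\xi(q)<-q-\log(1-q)$ on $(0,1)$. The ratio of the two sides tends to zero at both endpoints, so its supremum is less than one. The inequality therefore persists for slightly larger $\beta$. ∎

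## Appendix D. Proof of auxiliary lemmas

### D.1 Proof of Lemma 1

Gaussian integration by parts shows that $|(\psi_x^\nu)'|\le3/2$, and $\psi_x^\nu(0)=0$. Jensen's inequality gives $|f_x^\nu|\le2\xi(1)$. The pairs $(\psi_x^\nu,f_x^\nu)$ thus lie in a fixed compact subset of $C[0,\xi'(1)+1]\times\mathbb R$.

Partition this set into finitely many Borel pieces of diameter at most $\eta$, and pull the partition back to $\mathbb S$. The number of cells depends only on $(\xi,\eta)$. For large $N$, the cells of mass below $e^{-2\eta N}$ have total mass at most $e^{-\eta N}$.

For $x$ in any other cell $A$, let $\nu_x=\nu(\cdot\mid A)$. The quantity
$$N\Big(\psi^{\nu_x}(r)-\int\psi_{x'}^\nu(r)\,\nu_x(dx')\Big)$$
is the KL divergence between the laws of $y_r$ under $\nu_x$ and under $\nu$. It lies in $[0,2\eta N]$, because $\nu_x\le e^{2\eta N}\nu$. Since $\psi_{x'}^\nu$ varies by at most $\eta$ over the cell, the bound for $\psi$ follows. The same argument with $G$ in place of $y_r$ gives the bound for $f$. ∎

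### D.2 Proof of Lemma 2

Fix $q\in[0,1]$ and let $r=\xi'(q)$. Convexity of $\xi$ on $[0,1]$ gives
$$\xi(R)-rR\ge-\theta(q)\qquad(0\le R\le1).\tag{18}$$

**Lower bound.** Observe $\sqrt t\,\phi(X)+W$ together with $y_{(1-t)r+u}$. Let $Nf(t,u)$ be the expected log-likelihood ratio of these data against pure noise. Let $R$ be the overlap of two posterior samples. The Gaussian channel identities give
$$\partial_tf=\tfrac12\mathbb E[\xi(R)-rR],\qquad|\partial_uf|\le\tfrac12.$$

Let $m$ and $\Gamma$ be the posterior mean and covariance, and put $\bar R=\|m\|^2/N\in[0,1]$. Then
$$\mathbb E(R-\bar R)^2=N^{-2}\,\mathbb E\big[\operatorname{tr}\Gamma^2+2m^\top\Gamma m\big]\le3N^{-1}\big(\mathbb E\operatorname{tr}\Gamma^2\big)^{1/2}.$$
Since $\partial_u\mathbb E\operatorname{tr}\Gamma=-\mathbb E\operatorname{tr}\Gamma^2$, we have $\int_0^\infty\mathbb E\operatorname{tr}\Gamma^2\,du\le N$. The average of $\mathbb E(R-\bar R)^2$ over $u\in[0,N^{-1/2}]$ is therefore at most $3N^{-1/4}$.

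Average $\partial_tf$ over this interval, apply (18) to $\bar R$, and integrate over $t\in[0,1]$. This gives $f^\nu\ge\psi^\nu(r)-\theta(q)/2-o(1)$.

**Upper bound.** We use Talagrand's positivity principle in the following form (Panchenko, 2007).

> For each $\epsilon>0$ there is $C_\epsilon<\infty$ with the following property. In every dimension, there is a random function $g$ on the sphere, distributed as a mixture of centered Gaussian processes of variance at most $C_\epsilon$, such that every probability measure $\pi$ on the sphere satisfies $\mathbb E\,\pi_g^{\otimes2}(R\le-\epsilon)\le\epsilon$, where $\pi_g\propto e^g\pi$.

Consider a band $\mathcal B=\{x':R(x,x')\in[q,q+1/N]\}$ of positive $\nu$-measure. With an independent $z\sim\mathcal N(0,I)$, set
$$\varphi(t)=\frac1N\mathbb E\log\int_{\mathcal B}\exp\Big(\sqrt t\langle W,\phi(x')\rangle-\tfrac{tN\xi(1)}2+\sqrt{(1-t)r}\,\langle z,x'\rangle-\tfrac{(1-t)rN}2+g(x')\Big)\nu(dx').$$
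By Jensen's inequality, including $g$ changes $\varphi$ by at most $C_\epsilon/(2N)$.

Let $R$ be the overlap of two samples from the corresponding Gibbs measure. Apply Gaussian integration by parts, then the positivity principle conditionally on $(W,z)$, and then (18). This gives
$$\varphi'(t)=-\tfrac12\mathbb E[\xi(R)-rR]\le\tfrac12\theta(q)+O(\epsilon).$$

On the band, the signal terms are $N\xi(R(x,x'))=N\xi(q)+O(1)$ and $r\langle x,x'\rangle=Nrq+O(1)$. Hence the expected free energy of the band is $\varphi(1)+\xi(q)+o(1)$, while $\varphi(0)+rq\le\psi_x^\nu(r)+o(1)$. Letting $\epsilon\to0$ after $N\to\infty$, we bound the free energy of the band by
$$\psi_x^\nu(r)-rq+\xi(q)+\tfrac12\theta(q)+o(1)=\psi_x^\nu(r)-\tfrac12\theta(q)+o(1).$$

At most $N+1$ such bands cover the overlaps in $[a,b]$. By Gaussian concentration, $v_x^\nu$ exceeds the largest of their expected free energies by at most $O(\sqrt{\log N/N})$. All the errors are uniform in $\nu$, $x$ and $q$. ∎

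### D.3 Proof of Lemma 3

Extend $e_1,\dots,e_i$ to an orthonormal basis and expand $H=\sum_JG_J\phi_J$ in monomials. Normalize them so that $\sum_J\phi_J(x)\phi_J(x')=N\xi(R(x,x'))$. Then $G_J=\phi_J(X)+W_J$, where the $W_J$ are independent standard Gaussians.

Knowing $\nabla H$ on $E_i$ is equivalent to knowing the coefficients of the monomials of degree at most one in the coordinates outside $E_i$. Each round thus reveals an orthogonal projection of $G$ that is determined by the earlier rounds. By rotation invariance, the noise in the unrevealed coefficients remains independent and standard.

The new monomials with no outside coordinate give the scalars $d'_{il}$. Those with one outside coordinate, grouped by their factor inside $E_i$, give the vectors $d_{il}$.

To sum the squared coefficients, expand $N\xi\big(\sum_{j\le i}\alpha_j^2+\|\Pi_iX\|^2/N\big)$ in powers of $\|\Pi_iX\|^2$. The linear term has coefficient $\xi'(\sum_{j\le i}\alpha_j^2)$. The groups whose inside factor does not involve $e_i$ were revealed earlier, and they account for $\xi'(\sum_{j<i}\alpha_j^2)$. Subtracting proves the identity. ∎
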